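\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}

\title{\bf Exact Simulation of Extreme Scores in Round-Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scores in a round-robin tournament of $n$ players are dependent, and the direct way to sample the winning score is to play all $\binom n2$ matches. We show how to avoid almost all of this work with no error in the distribution. Time is measured in the unit-cost real-number model. For equally strong players, a fixed outcome law with finite support, and $k\le n^{1/2-\varepsilon}$, the $k$ highest scores and their holders can be sampled exactly in expected time $O(k^2)$. In particular, the cost of the winning score is bounded uniformly in $n$. For a countable outcome law to which we have unit-cost access, the bound is multiplied by the expected number of distinct outcomes seen by one player. The method extends to unequal strengths. For arbitrary independent matches with rewards in $[0,1]$, if every score has standard deviation at least $C_\varepsilon k^{1+\varepsilon}\log^4 n$, then after a set-up involving only the marginal score distributions, $O(k)$ conditioned single-player records suffice on average. Finally, for equally strong players with outcomes $0,1/K,\ldots,1$, where $K$ is fixed, all $n$ scores can be sampled exactly in expected time $O(n\log^3 n)$.
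\end{abstract}

\noindent{\it Keywords: Coupling from the past, maximum degree, order statistics, paired comparisons, perfect simulation}

\noindent{\it MSC2020: 65C10; 60G70; 05C20; 60C05}

\section{Introduction and Background}

In a round-robin tournament every two of $n$ players meet once. Player $i$ receives a random reward $X_{ij}$ from the match with player $j$, different matches are independent, and the players are ranked by their scores
$$
s_i=\sum_{j\ne i}X_{ij}.
$$
A single score is a sum of independent variables and is easy to handle. The highest score is harder, because every two scores share a match and every match can affect it.

Exact work on the scores goes back to \citet{Mac}, who enumerated small tournaments. Later results on the extremes are mostly asymptotic. \citet{PH} located the maximal score for equally strong players. \citet{CDL} studied which players can win in a Bradley--Terry model, and \citet{MR} proved negative association of the scores for a wide class of tournaments. The parallel theory for degrees in random graphs includes \citet{Bol} and the extremal independence theorem of \citet{IRZZ}.

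Our starting point is \citet{Ma}. For equally strong players with countably many possible outcomes, he proved that the number of scores above a suitable high level is asymptotically Poisson, with error $O((\log\log n)^2/\log n)$ in total variation. Ties among the leaders are treated in \citet{Mb}. The stated reason for passing to the limit is that the exact distribution is computationally intractable. To see the finite-$n$ law, \citet{Ma} simulated whole tournaments. At $n=10^5$ this took about $580$~GB of memory, and $22$ hours for $500$ replications.

We show that the exact finite-$n$ law can be sampled at a cost that does not grow with $n$, provided that the outcome law is fixed and has finite support, and that real arithmetic has unit cost. This covers the classical and chess models. We also treat countable outcomes, and we treat unequal strengths under a polylogarithmic lower bound on the score variances.

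The idea is the following. Go through the players one at a time, and offer each an independent new set of results against all opponents. Install the new results only if the old score or the new score is high. This rule preserves the law of the tournament exactly. It changes the results of very few players, so it barely disturbs the other scores. Yet afterwards every leader holds one of the newly offered sets of results, and those were independent. A few such sweeps, with rising thresholds, usually determine the top of the table without any need to look at the tournament from which they started.

For independent observations, fast exact generation of the maximum is classical \citep{D80}. For dependent structures, \citet{CR} sample profiles of random mappings without generating the mappings. The generators of \citet{GGN} and \citet{BRY} give approximate access to huge random graphs through local queries, which do not locate a vertex of maximum degree. We know of no earlier exact method for the maximal score, or for the maximum degree of a dense random graph, that runs in time $o(n)$.

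Several of our tools are borrowed. Determining the output of a stationary chain from its last few steps is coupling from the past \citep{PW}, and our treatment of undetermined moves is a bounding chain in the sense of \citet{MH}. The sweep resembles the immigration--death dynamics of the Stein--Chen method \citep{Bar}. Rare events are planted by the device of \citet{KLM}. Appendix~\ref{app:D} combines exponential tilting with probabilistic divide-and-conquer \citep{AD}.

Section~2 describes the models, and Section~3 states the results. Section~4 gives the simulation procedure, and Section~5 proves the theorems. The appendices contain the auxiliary results and the proofs of three propositions.

\section{Model and Additional Notation}

\noindent{\bf Model $\mathcal G$.} The pairs $(X_{ij},X_{ji})$, $1\le i<j\le n$, are independent and have arbitrary laws on $[0,1]^2$. Here $n\ge3$.

This allows unequal strengths, incomplete schedules, and rewards that do not sum to one. If $X_{ij}=X_{ji}\in\{0,1\}$, the scores are the degrees of a random graph with independent edges.

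\medskip
\noindent{\bf Model $M_{[0,1]}$} \citep{Ma}. In addition, $X_{ij}+X_{ji}=1$, and all $X_{ij}$ have the law of a variable $X$ that is symmetric about $1/2$ and does not depend on $n$. This law is carried by a countable set $D$ with $|D|>1$, each point of which has positive probability. We write
$$
\sigma^2=\mathrm{Var}(X),\qquad \kappa_n=\sum_{a\in D}\min\{1,\,n\,\mP(X=a)\}.
$$
Up to constant factors, $\kappa_n$ is the expected number of distinct outcomes in the matches of one player. It is at most $|D|$, and it is always $o(n)$.

\medskip
The \emph{$k$-leaderboard} lists the first $k$ pairs $(i,s_i)$ in order of decreasing score, with ties ordered by label. The \emph{record} of player $i$ is the list $\bigl((X_{ij},X_{ji})\bigr)_{j\ne i}$. Put
$$
p_i(x)=\mP(s_i>x),\qquad \Lambda(x)=\sum_{i=1}^np_i(x),\qquad \sigma_*^2=\min_i\mathrm{Var}(s_i).
$$
A \emph{single-player draw} returns a record of one specified player, together with its score. The record is drawn from its own law, either unconditionally or conditionally on $s_i>x$ or on $s_i\le x$.

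We use the usual model of random variate generation \citep{D86}. Uniform variates, real arithmetic, comparisons, integer parts, and the functions $\exp$, $\log$ and $\log\Gamma$ have unit cost. Binomial and Poisson variates can then be generated by rejection, in a time whose moments are bounded uniformly in the parameters \citep[Chapter~X]{D86}.

When $D$ is infinite, we list it in order of decreasing probability. We assume unit-cost access to the values, their probabilities, the tail sums of these probabilities, the inverse of the tail-sum function, and $\mE e^{\theta X}$. For finite $D$ this is automatic.

The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\section{Main Results}

\begin{thm}\label{thm:general}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Suppose that Model $\mathcal G$ holds, $k\ge1$, and
\begin{equation}\label{eq:var}
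\sigma_*\ge C_\varepsilon\,k^{1+\varepsilon}\log^4 n .
\end{equation}
Then the $k$-leaderboard can be sampled exactly using, in expectation, at most $C_\varepsilon k$ single-player draws and $C_\varepsilon k^2$ further operations. Reading one entry of a record counts as one operation. The algorithm needs a one-time set-up, which finds $O(\log n)$ quantiles of $\Lambda$ and tabulates the marginal probabilities $p_i$ at $O(\log n)$ points.
\end{thm}

For fixed $k$ and large $n$, condition \eqref{eq:var} holds in Bradley--Terry models with bounded strength ratios. It also holds for the degrees of $G(n,p)$ when $np(1-p)\ge C\log^8n$. For equally strong players, no set-up is needed and the draws themselves are cheap.

\begin{thm}\label{thm:equal}
Under Model $M_{[0,1]}$, let $0<\varepsilon<1/2$ and $1\le k\le n^{1/2-\varepsilon}$. The $k$-leaderboard can be sampled exactly in total expected time at most $Ck^2\kappa_n$, where $C$ depends only on $\varepsilon$ and the law of $X$. In particular, if $D$ is finite, the expected time is $O(k^2)$, uniformly in $n$.
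\end{thm}

Both theorems apply to the $k$ lowest scores after each $X_{ij}$ is replaced by $1-X_{ij}$.

Let $s_{(1)}\le\cdots\le s_{(n)}$ be the ordered scores. As in \citet{Ma}, let $W_n(t)$ be the number of scores that exceed
\begin{equation}\label{eq:level}
\frac{n-1}{2}+\sigma\sqrt{n-1}\left(\sqrt{2\log n}+\frac{t-\frac12\log(4\pi\log n)}{\sqrt{2\log n}}\right).
\end{equation}

\begin{cor}\label{cor:W}
Under Model $M_{[0,1]}$ with finite $D$, fix $j\ge0$ and $t\in\mathbb R$. Then $s_{(n-j)}$ and $W_n(t)$ can be sampled exactly in expected time bounded uniformly in $n$. For $\delta,\gamma\in(0,1)$, their distribution functions can be estimated uniformly to within $\delta$, with confidence $1-\gamma$, in expected time $O(\delta^{-2}\log(2/\gamma))$, again uniformly in $n$.
\end{cor}

A different argument handles the rest of the table when the outcomes are equally spaced.

\begin{thm}\label{thm:all}
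Under Model $M_{[0,1]}$ with $D=\{0,1/K,\ldots,1\}$, the vector $(s_1,\ldots,s_n)$ can be sampled exactly in expected time $O(n\log^3n)$. Consequently, for each $\varepsilon>0$ and all $1\le k\le n$, the $k$-leaderboard can be sampled exactly in expected time $O(k^{2+\varepsilon})$. The constants depend only on $\varepsilon$ and the law of $X$.
\end{thm}

These are results about sampling, and they do not give a closed formula for the distribution. The constants below are chosen for ease of proof and are large. We report no numerical experiments.

\section{The Simulation Procedure}\label{sec:alg}

Fix an integer $A\ge22$, and put
\begin{gather*}
L=\lceil1/\varepsilon\rceil,\qquad H=\lceil5\log n\rceil,\qquad R=(L+1)H,\\
M=20A^2k(R+1),\qquad G=2MR,\qquad\beta=n^{-5}.
\end{gather*}
We assume \eqref{eq:var} with a constant that is large in terms of $\varepsilon$ and $A$. Since $\sigma_*\le\sqrt n$, this also makes $n$ large. The procedure has two inputs.

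\begin{itemize}
\item[(I1)] Thresholds $\infty=x_0>x_1>\cdots>x_{R+1}$ such that
$$
20k\le\Lambda(x_r)-\Lambda(x_{r-1})\le Ak,\qquad 1\le r\le R+1 .
$$
\item[(I2)] For each player $i$ and each $x\in\{x_1,\ldots,x_R,\,x_{R+1}-M\}$, a number $b_i(x)\le\min\{1,Ap_i(x)\}$ and a \emph{high draw}. This is a routine that either fails or returns a record of $i$, in such a way that for every measurable set $E$,
$$
b_i(x)\,\mP(\text{it returns a record in }E)=\mP(\text{the record of $i$ lies in $E$, and }s_i>x).
$$
\end{itemize}
If $b_i(x)=p_i(x)$, a high draw is just a draw conditioned on $s_i>x$. Allowing failure will let us avoid computing $p_i(x)$ in Theorem~\ref{thm:equal}.

\medskip
\noindent{\bf The sweeps.}
Consider $R+1$ independent \emph{sources}. Source $R+1$ is a tournament from the model, and $F_{R+1}$ is the set of its players with score above $x_{R+1}$. For $r\le R$, source $r$ consists of independent records $Y_{r,1},\ldots,Y_{r,n}$, one for each player. We write $F_r$ for the set of $i$ such that $Y_{r,i}$ has score above $x_r$. Source $r$ is \emph{crowded} if $|F_r|\ge M$.

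Starting from source $R+1$, perform sweeps $R,R-1,\ldots,1$, in this order. In sweep $r$, players $1,\ldots,n$ take turns. Player $i$ \emph{moves} if $i\in F_r$ or if his current score exceeds $x_r$. A move replaces the results of all his matches by $Y_{r,i}$, and so changes each other score by at most one.

By Lemma~\ref{lem:inv} in Appendix~\ref{app:A}, the \emph{final tournament} has exactly the law of the model. We shall find its leaderboard while generating very little of the sources.

\medskip
\noindent{\bf Replays.}
A \emph{replay from sweep $r$} tries to identify the moves in sweeps $r,\ldots,1$ from sources $1,\ldots,r$ alone. In sweep $r$ it declares that the members of $F_r$ move, and it counts $M-1$ further moves as \emph{undetermined}.

In each sweep $j<r$ it goes through $F_j\cup F_{j+1}$ in increasing order. A member of $F_j$ is declared to move. For $i\in F_{j+1}\setminus F_j$, start from $Y_{j+1,i}$, apply the moves declared since his previous turn, and call the resulting score $\hat s$. Let $u$ be the number of undetermined moves counted so far in sweeps $j+1$ and $j$.
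\begin{itemize}
\item If $\hat s-u>x_j$, declare that $i$ moves.
\item If $\hat s+u\le x_j$, declare that $i$ does not move.
\item Otherwise, count one more undetermined move in sweep $j$.
\end{itemize}
A sweep with no undetermined moves is \emph{resolved}.

A replay is reliable when no source is crowded. We must be sure of this even for sources that are never generated. The next proposition, proved in Appendix~\ref{app:B}, makes that possible.

\begin{pro}\label{pro:plant}
For each source there is a planting routine that either fails or returns a value, with
$$
\mP(\text{it returns a value in }E)=\beta^{-1}\,\mP(\text{the source lies in $E$ and is crowded}).
$$
It uses $O(n)$ draws and $O(n^2)$ operations. In particular, each source is crowded with probability at most $\beta$.
\end{pro}

\noindent{\bf Step 1: alarms.}
Each source independently raises an alarm with probability $\beta$. If it does, run its planting routine, and give the source the returned value if there is one. A source that gets no value in this way is to be drawn from its law conditioned on not being crowded.

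The number of alarms is generated first, as one binomial variate. If it is positive, go to Step~3.

\medskip
\noindent{\bf Step 2: rounds.}
To \emph{open} source $r\le R$, mark each player independently with probability $b_i(x_r)$, and make a high draw for each marked player. The successes give $F_r$ and its records. Start again if $|F_r|\ge M$. A record $Y_{r,i}$ with $i\notin F_r$ is drawn only when needed, conditionally on having score at most $x_r$.

For $h=1,\ldots,H$, put $r_h=(h-1)(L+1)+1$. In round $h$, open sources $r_h,\ldots,r_h+L$ and run the replay from sweep $r_h+L$. Stop if both of the following hold:
\begin{itemize}
\item sweep $r_h$ is resolved;
\item at least $k$ of the players who move in sweeps $r_h,\ldots,1$ finish above $x_{r_h}+G$.
\end{itemize}
On stopping, output the $k$-leaderboard of those players.

\medskip
\noindent{\bf Step 3: completion.}
If there was an alarm, or if no round stopped, generate the rest of all the sources, keeping everything already generated. Perform all the sweeps in full, and output the leaderboard of the final tournament.

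\section{Proofs}

The running time is controlled by the following proposition, proved in Appendix~\ref{app:C}.

\begin{pro}\label{pro:stop}
Given that there is no alarm, the probability that the procedure has not stopped by the end of round $h$ is at most $15e^{-h}$, for $1\le h\le H$.
\end{pro}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first analyse the procedure for arbitrary inputs (I1) and (I2).

\emph{Exactness.} By Proposition~\ref{pro:plant}, Step~1 gives each source a value in $E$ with probability
$$
\mP(E,\ \text{crowded})+\mP(\text{not crowded})\,\mP(E\mid\text{not crowded})=\mP(E).
$$
The sources are treated independently, so they have the joint law required in Section~\ref{sec:alg}. Drawing parts of them only when needed does not change this law. By Lemma~\ref{lem:inv}, the final tournament has the law of the model.

Step~3 returns its leaderboard. If the procedure stops in round $h$, then no source is crowded, and Lemma~\ref{lem:replay}(c) shows that the replay has found all final scores above $x_{r_h}+G$. There are at least $k$ of them, so the output is again the leaderboard of the final tournament.

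\emph{Cost.} If the $b_i(x_r)$ are equal, the marks are generated by geometric jumps. Otherwise, treat the players with $b_i(x_r)>1/2$ one by one. Mark the others by throwing a Poisson number of points, with intensity $-\log(1-b_i(x_r))$ at $i$, using an alias table built in the set-up \citep[Chapter~III]{D86}. In either case the marking time has $L^4$ norm $O(1+\sum_ib_i(x_r))=O(kr)$.

Condition on there being no alarm. Let $m_h$ be the total marking time in rounds $1,\ldots,h$; it bounds both the number of marks and the number of opened sources. An opening is repeated with probability at most $\beta$, so $\|m_h\|_4=O(kh^2)$.

Round $h$ involves $O(m_h)$ players, records and moves. Keep the results among those players in a table, which each move updates in $O(m_h)$ operations. The round then uses $O(m_h)$ draws and $O(m_h^2)$ operations. By Proposition~\ref{pro:stop} and the Cauchy--Schwarz inequality, the expected number of operations in Step~2 is at most
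\begin{equation}\label{eq:cost}
C\sum_{h\ge1}e^{-h/2}\,k^2h^4=O(k^2).
\end{equation}
In the same way, the expected number of draws is $O(k)$.

Step~3 is reached with probability at most $(R+1)\beta+15e^{-H}=O(n^{-5}\log n)$. Its conditional expected cost is $O(Rn)$ draws and $O(Rn^2)$ operations, so it contributes $O(1)$.

\emph{Inputs.} Take $A=22$, $b_i=p_i$, and $x_r=\min\{x:\Lambda(x)\le21kr\}$. These quantiles are finite because $21k(R+1)<n$. We have $\Lambda(x_r)\le21kr<\Lambda(x_r-1)$. Lemma~\ref{lem:smooth} and \eqref{eq:var} give
$$
\Lambda(x_r-1)-\Lambda(x_r)\le\rho(1+21kr)\le1 .
$$
Hence $21kr-1\le\Lambda(x_r)\le21kr$, which implies (I1).
\end{proof}

Under Model $M_{[0,1]}$, we store a record as a list of outcomes with their multiplicities. Given this list, the outcomes are assigned to the opponents in uniformly random order, whether or not we condition on the score. An entry can therefore be drawn without replacement when it is first read, in time proportional to the length of the list. The next proposition is proved in Appendix~\ref{app:D}.

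\begin{pro}\label{pro:high}
Under Model $M_{[0,1]}$, let $n$ be large, $N=n-1$, and $x=N/2+\sigma\sqrt N z$, where $\frac12\sqrt{\log n}\le z\le2\sqrt{\log n}$. There is a high draw at $x$ whose number $b$ is computable in time $O(1)$ and satisfies $2p_1(x)\le b\le Cp_1(x)$. Its running time has $L^2$ norm $O(\kappa_n)$. The same time bound holds for unconditional draws and for draws conditioned on a score at most $x$. The constants depend only on the law of $X$.
\end{pro}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
For bounded $n$, play the whole tournament. For large $n$, condition \eqref{eq:var} holds, since $\sigma_*=\sigma\sqrt N$ and $k^{1+\varepsilon}\le n^{(1-\varepsilon)/2}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $z_r>0$ and $x_r$ by
$$
n\varphi(z_r)=100kr\sqrt{\log n},\qquad x_r=N/2+\sigma\sqrt N z_r .
$$
Each is computed in time $O(1)$ when it is needed. For $r\le R+1$ we have $\log n\le z_r^2\le2\log n$. For $r\ge2$,
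$$
n\int_{z_r}^{z_{r-1}}z\varphi(z)\,dz=100k\sqrt{\log n},
$$
so $n\{\Phi(z_{r-1})-\Phi(z_r)\}$ lies between $100k/\sqrt2$ and $100k$. By Mills' ratio, the same holds for $n\{1-\Phi(z_1)\}$ up to a factor $1+o(1)$. Result~\ref{res:cramer} gives $\Lambda(x_r)=n\{1-\Phi(z_r)\}+o(k)$, uniformly in $r$. Thus (I1) holds for every $A\ge101$.

Since $M=o(\sqrt n)$, Proposition~\ref{pro:high} applies at all the points listed in (I2). It supplies that input once $A$ is large in terms of the law of $X$. The preceding proof now gives exactness.

It remains to charge for the draws and for reading their entries. In round $h$, each record is read at $O(m_h)$ entries, and the length of its list is at most the time spent drawing it. A high draw succeeds, and also fails, with probability bounded away from zero. Hence, given the marks and the pattern of successes, the time of each draw still has $L^2$ norm $O(\kappa_n)$. The time of round $h$ therefore has $L^2$ norm
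$$
O\bigl(\kappa_n\|m_h\|_4^2\bigr)=O(\kappa_nk^2h^4).
$$
Summing as in \eqref{eq:cost} gives $O(k^2\kappa_n)$. Step~3 takes expected time $O(Rn^3)$ when it is reached, and again contributes $O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W}]
Bounded $n$ can be simulated directly. For $s_{(n-j)}$, take $k=j+1$. For $W_n(t)$, fix $k$ with $19k>e^{-t}$. Result~\ref{res:cramer} and Mills' ratio give $\mE W_n(t)\to e^{-t}$, whereas $\Lambda(x_1+G)\ge19k$ by (I1), \eqref{eq:eta} and \eqref{eq:small}. For large $n$, the level \eqref{eq:level} thus exceeds $x_1+G$, and the procedure finds every score above it. The last assertion follows by applying the Dvoretzky--Kiefer--Wolfowitz inequality to independent samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Multiply the rewards by $K$. Let $f_w$ be the probability function of a sum of $w$ independent rewards. Split the players into two nearly equal halves, and continue recursively inside each half. The matches between two halves form an array of independent, identically distributed entries. It suffices to sample the row sums and column sums of each such array jointly.

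Consider an array with at most $m$ rows and $m$ columns, where $m\ge2$. Draw its row sums independently. For a set $J$ of columns, let $N_J(v)$ be the number of rows whose sum over $J$ is $v$. Split $J$ into nearly equal parts $J'$ and $J''$. Given the row sums over $J$, the rows split independently. A row with sum $v$ has sum $u$ over $J'$ with probability
$$
f_{|J'|}(u)\,f_{|J''|}(v-u)/f_{|J|}(v).
$$
So one multinomial vector for each occupied value $v$ produces $N_{J'}$ and $N_{J''}$ from $N_J$. Continue independently in $J'$ and $J''$, keeping only these histograms. When $J$ is a single column, output $\sum_vvN_J(v)$ as its sum.

Given the row sums over $J'$ and over $J''$, the two subarrays are independent. The conditional law of the column sums of either one is unchanged by permuting its rows, so it depends only on its histogram. By induction, the column sums that we output have the correct conditional law given the original row sums.

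Let $\Delta_J$ be the largest deviation of a row sum over $J$ from its mean $K|J|/2$. Generate each multinomial vector by successive binomials. Visit the values $u$ in order of distance from $K|J'|/2$, and stop when all rows have been allotted. The split then has expected cost
$$
O\bigl(\mE[(1+\Delta_J)(1+\Delta_{J'})]\bigr)=O(|J|\log m),
$$
because Hoeffding's inequality and a union bound give $\mE\Delta_J^2=O(|J|\log m)$. There are $O(\log m)$ levels of splits, so the array costs $O(m\log^2m)$. Summing over all arrays gives $O(n\log^3n)$.

Only the widths $\lfloor n/2^j\rfloor$ and $\lceil n/2^j\rceil$ occur. If $P$ is the generating polynomial of one reward, then $P(0)>0$. Comparing coefficients in $P\cdot(P^w)'=wP'P^w$ computes the table $f_w$ in $O(w)$ operations. All the tables therefore cost $O(n)$.

For the last assertion, take a small $\varepsilon'>0$. Use Theorem~\ref{thm:equal} when $k\le n^{1/2-\varepsilon'}$, and sort the whole score vector otherwise.
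\end{proof}

\appendix
\section{Auxiliary Results}\label{app:A}

\begin{result}[Berry--Esseen, Bernstein and Chernoff inequalities]\label{res:basic}
Let $S$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$ and variance $\tau^2>0$. Then, for $y>0$,
\begin{gather*}
\sup_x\left|\mP(S\le x)-\Phi\!\left(\frac{x-\mu}{\tau}\right)\right|\le\frac1\tau,\\
\mP(S\ge\mu+y)\le\exp\!\left(-\frac{y^2}{2\tau^2+2y/3}\right),\qquad \mP(S\le\mu/2)\le e^{-\mu/8}.
\end{gather*}
\end{result}

\begin{result}[{Cram\'er; see \citealp[Chapter~VIII, \S2]{Pet}}]\label{res:cramer}
Under Model $M_{[0,1]}$, with $N=n-1$, uniformly for $0\le z\le2\sqrt{\log n}$,
$$
\mP\bigl(s_1>N/2+\sigma\sqrt Nz\bigr)=\{1-\Phi(z)\}\left(1+O\!\left(\frac{(\log n)^{3/2}}{\sqrt n}\right)\right).
$$
\end{result}

\begin{lem}\label{lem:inv}
After every turn of every sweep, the current tournament has the law of the model.
\end{lem}

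\begin{proof}
Suppose that this holds before the turn of player $i$ in sweep $r$. His current record and $Y_{r,i}$ are independent and identically distributed. They are also independent of the matches that do not involve him. The turn exchanges the two records exactly when the larger of their scores exceeds $x_r$. That event is symmetric in the two records, so the exchange preserves their joint law.
\end{proof}

\begin{lem}\label{lem:smooth}
There is an absolute constant $C_1\ge1$ such that, under \eqref{eq:var} and with $\rho=C_1\sqrt{\log n}/\sigma_*$,
$$
\Lambda(x-1)-\Lambda(x)\le\rho\,\{1+\Lambda(x)\}\qquad\text{for all }x\in\mathbb R .
$$
\end{lem}

\begin{proof}
Let $S=s_i$ have mean $\mu$ and standard deviation $\tau\ge\sigma_*$. Since $n^{-2}\le\rho$, it suffices to prove that
$$
\mP(x-1<S\le x)\le\rho\,\mP(S>x)+n^{-3}
$$
and to sum over $i$. If $x>\mu+4\tau\sqrt{\log n}+1$, Bernstein's inequality bounds the left side by $n^{-3}$. If $x\le\mu+\tau$, the Berry--Esseen inequality bounds it by $3/\tau$ and gives $\mP(S>x)\ge1/10$.

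In the remaining range, let $\mP_\theta$ be the law tilted by $e^{\theta S}$. For $0\le\theta\le1$, the tilt multiplies the law of each summand by a density between $e^{-1}$ and $e$. Hence
$$
\tau^2/e\le\mathrm{Var}_\theta(S)=\frac{d}{d\theta}\mE_\theta S\le e\tau^2 .
$$
There is therefore a $\theta$ with $\mE_\theta S=x$ and $1/(e\tau)\le\theta\le C\sqrt{\log n}/\tau$. By \eqref{eq:var}, this $\theta$ is small. Put $Z=\mE e^{\theta(S-x)}$. The Berry--Esseen inequality under $\mP_\theta$ gives
\begin{align*}
\mP(x-1<S\le x)&\le eZ\,\mP_\theta(x-1<S\le x)\le CZ/\tau,\\
\mP(S>x)&\ge e^{-1}Z\,\mP_\theta(x<S\le x+1/\theta)\ge cZ/(\theta\tau).
\end{align*}
The ratio of the two probabilities is $O(\theta)$, as required.
\end{proof}

We record what this gives under (I1). Put $\lambda_*=Ak(R+1)$ and $\eta=2\rho\lambda_*$. We have
$$
M=O(k\log n),\qquad G=O(k\log^2n),\qquad\eta=O\bigl(k(\log n)^{3/2}/\sigma_*\bigr).
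$$
Thus \eqref{eq:var}, with a large enough constant, implies
\begin{equation}\label{eq:small}
\rho G\le\frac12,\qquad3G\eta\le k,\qquad10LM^{1/L}\eta\le\frac1{200},\qquad(R+1)\beta\le\frac1{200}.
\end{equation}
Iterating Lemma~\ref{lem:smooth} gives $1+\Lambda(x_{R+1}-G)\le e^{\rho G}(1+\lambda_*)\le2\lambda_*$. Consequently,
\begin{equation}\label{eq:eta}
\Lambda(x)\le2\lambda_*\quad\text{and}\quad\Lambda(x-1)-\Lambda(x)\le\eta\qquad\text{for }x\ge x_{R+1}-G .
\end{equation}
Since $G\eta<20k$, condition (I1) also forces
\begin{equation}\label{eq:gap}
x_r-x_{r+1}>G,\qquad1\le r\le R .
\end{equation}

\begin{lem}\label{lem:replay}
Suppose that no source is crowded.
\begin{itemize}
\item[(a)] Only members of $F_j\cup F_{j+1}$ move in sweep $j$, and there are fewer than $G$ moves in all.
\item[(b)] All declarations made by a replay are correct. Whenever it computes $\hat s$, the true score of that player differs from $\hat s$ by at most $u$.
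\item[(c)] If a replay resolves sweep $j$, it finds the final score of every player who moves in sweeps $j,\ldots,1$. Every other player finishes with a score of at most $x_j+G$.
\end{itemize}
\end{lem}

\begin{proof}
Just after his turn in sweep $j$, a player $i\in F_j$ holds $Y_{j,i}$, and a player outside $F_j$ has score at most $x_j$.

(a) We use induction along the turns. So far there have been fewer than $2MR=G$ moves. A player outside $F_{j+1}$ had score at most $x_{j+1}$ after his previous turn, or initially if $j=R$. At his turn in sweep $j$, his score is therefore at most $x_{j+1}+G<x_j$, by \eqref{eq:gap}. He moves only if he belongs to $F_j$.

(b) In the first sweep $r$ of the replay, the undeclared moves are made by members of $F_{r+1}$, so there are at most $M-1$ of them. Now use induction along the later turns. A player $i\in F_{j+1}$ installed $Y_{j+1,i}$ at his previous turn. The result that the replay uses for his match with $i'$ can be wrong only if $i'$ has since made an undeclared move. There are at most $u$ such opponents, and each causes an error of at most one. The declaration for $i$, if one is made, is therefore correct.

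(c) Once sweep $j$ is resolved, $u=0$ at every turn in sweeps $j-1,\ldots,1$. All moves in sweeps $j,\ldots,1$ are then known. The final record of a player who makes one of these moves is determined by his last move and the moves after it. Any other player is outside $F_j$, and so finishes with at most $x_j+G$.
\end{proof}

\section{Proof of Proposition~\ref{pro:plant}}\label{app:B}

\begin{proof}
For source $r\le R$ put $x=x_r$, and for source $R+1$ put $x=x_{R+1}-M$. Write $b_i=b_i(x)$ and $B=\sum_ib_i$. By \eqref{eq:eta}, $B\le2A\lambda_*=M/10$. Hence
$$
B^M/M!\le(e/10)^M\le e^{-M}\le\beta .
$$
With probability $B^M/(\beta M!)$, draw $M$ independent labels with probabilities $b_i/B$. Fail if this step is not taken, or if two labels coincide. A given set $U$ of $M$ players is obtained with probability $\beta^{-1}\prod_{i\in U}b_i$.

Make a high draw at $x$ for each $i\in U$, and fail if any of them fails. By (I2), the measure describing the choice of $U$ and of these records is $\beta^{-1}$ times the law of independent records, restricted to the event that all their scores exceed $x$.

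For source $r\le R$, give the other players unconditional records. Return the result if $U$ consists of the $M$ smallest labels in $F_r$, and fail otherwise. Every crowded value corresponds to exactly one set $U$. Summing over $U$ proves the formula.

For source $R+1$, keep from each of the $M$ records only the matches against players outside $U$. These are disjoint sets of matches. Play all remaining matches, including those inside $U$, independently with their original laws. Return the tournament if $U$ consists of the $M$ smallest labels in $F_{R+1}$, and fail otherwise.

On that event, each $i\in U$ has more than $x_{R+1}-(M-1)>x$ points against players outside $U$. The restriction on his high draw then holds whatever the discarded results were, so those results integrate to one. On this event, the measure of the returned tournament is therefore $\beta^{-1}$ times the law of the model. Summing over $U$ completes the proof. The cost bounds follow from the construction.
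\end{proof}

\section{Proof of Proposition~\ref{pro:stop}}\label{app:C}

\begin{proof}
Given that there is no alarm, the sources have their original law conditioned on none being crowded. By \eqref{eq:small}, this conditioning multiplies probabilities by at most two. We therefore work under the original law.

\medskip
\emph{Resolving a sweep.} Let $E_h$ be the event that the replay from sweep $r_h+L$ resolves sweep $r_h$. It depends only on sources $r_h,\ldots,r_h+L$, so the events $E_h$ are independent.

Put $v_l=M^{1-l/L}$ for $0\le l\le L$. For $l\ge1$ and $j=r_h+L-l$, let $Q_l$ be the number of players whose true score just before their turn in sweep $j$ is within $4v_{l-1}$ of $x_j$. Lemma~\ref{lem:inv} and \eqref{eq:eta} give $\mE Q_l\le10v_{l-1}\eta$. By Markov's inequality,
$$
\mP(Q_l\ge v_l)\le10M^{1/L}\eta .
$$

Suppose that no source is crowded and that $Q_l<v_l$ for all $l\ge1$. We claim that the replay counts fewer than $v_l$ undetermined moves in sweep $r_h+L-l$. For $l=0$ this holds by definition.

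Assume it for $l-1$. As long as fewer than $v_l$ undetermined moves have been counted in sweep $j$, we have $u<v_{l-1}+v_l\le2v_{l-1}$. A newly undetermined player has $|\hat s-x_j|\le u$. By Lemma~\ref{lem:replay}(b), his true score is within $2u$ of $x_j$, so he is counted in $Q_l$. The number of undetermined moves thus never exceeds $Q_l<v_l$. This proves the claim.

Since $v_L=1$, the claim implies $E_h$. Therefore, by \eqref{eq:small},
\begin{equation}\label{eq:E}
\mP(E_h^c)\le(R+1)\beta+10LM^{1/L}\eta\le\frac1{100}.
\end{equation}

\emph{Having enough high scores.} We next show that, for a tournament from the model and $1\le j\le R$,
\begin{equation}\label{eq:enough}
\mP(\text{fewer than $k$ scores exceed }x_j+G)\le e^{-2j}+2\beta .
\end{equation}
Apply sweep $j$ alone to source $R+1$. The result has the law of the model, by the proof of Lemma~\ref{lem:inv}. If neither source is crowded, the proof of Lemma~\ref{lem:replay}(a) shows that fewer than $2M\le G$ players move. Every player whose record $Y_{j,i}$ has score above $x_j+2G$ then finishes above $x_j+G$.

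The number of such records is a sum of independent indicators, with mean
$$
\Lambda(x_j+2G)\ge20kj-2G\eta\ge19kj .
$$
By Chernoff's inequality, it is less than $k$ with probability at most $e^{-2j}$. This proves \eqref{eq:enough}.

\medskip
\emph{Conclusion.} Put $j=\lceil h/2\rceil$. Suppose that no source is crowded, that $E_{h'}$ holds for some $j\le h'\le h$, and that at least $k$ final scores exceed $x_j+G$. Since $r_{h'}\ge j$, Lemma~\ref{lem:replay}(c) shows that the procedure stops by round $h'$.

By \eqref{eq:E}, \eqref{eq:enough} and $\beta\le e^{1-H}$, the probability in the proposition is at most
\[
2\left(100^{-h/2}+e^{-h}+2\beta\right)\le15e^{-h}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{pro:high}}\label{app:D}

\begin{proof}
To generate the list for at most $N$ independent outcomes, use successive binomials for the values $a$ with $n\mP(X=a)\ge1$. Generate the remaining outcomes one at a time by inversion. Their number is binomial, with mean at most $\kappa_n$. The time thus has $L^2$ norm $O(\kappa_n)$. Since $p_1(x)\le1/2$, a draw conditioned on a score at most $x$ is obtained by rejection, with the same bound.

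For the high draw, put $\theta=z/(\sigma\sqrt N)$. Let $\mP_\theta$ be the law under which each outcome is tilted by $e^{\theta X}$. Writing $s$ for the score, we have
\begin{equation}\label{eq:tilt}
d\mP=Z\,e^{-\theta(s-x)}\,d\mP_\theta,\qquad Z=e^{-\theta x}\bigl(\mE e^{\theta X}\bigr)^N=e^{-z^2/2+O(N\theta^3)}\asymp e^{-z^2/2}.
\end{equation}

Let $a<a'$ be the first two values in the listing of $D$ by probability, and put $d=a'-a$. Let $J$ be the number of outcomes in $\{a,a'\}$, and let $V$ be the number equal to $a'$. Under $\mP_\theta$, the variable $J$ is $\mathrm{Bin}(N,w)$, with probability function $f$. Given $J$ and the other outcomes, $V$ is $\mathrm{Bin}(J,w')$, with probability function $g_J$. The numbers $w$ and $w'(1-w')$ are bounded away from zero.

Define
$$
\nu(j)=\frac12f(j)+\frac1{2(N+1)},\qquad0\le j\le N .
$$
If $j\ge wN/2$, then $f(j)/\nu(j)\le2$ and $\max_vg_j(v)=O(N^{-1/2})$. If $j<wN/2$, then $f(j)/\nu(j)\le2(N+1)e^{-wN/8}$. There is therefore a constant $C_2$ such that
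\begin{equation}\label{eq:env}
\frac{f(j)}{\nu(j)}\,g_j(v)\le\frac{C_2}{2\sqrt N}\qquad\text{for all }j,v .
\end{equation}

The high draw proceeds as follows.
\begin{enumerate}
\item Draw $J$ from $\nu$, and fail if $f(J)=0$. Generate the other $N-J$ outcomes from the tilted law conditioned to avoid $\{a,a'\}$. Let $s_0$ be their sum plus $aJ$.
\item Let $v_0$ be the least integer with $s_0+dv_0>x$. Put $q=e^{-\theta d}$, and set $V=v_0+l$ with probability $(1-q)q^l$, for $l\ge0$.
\item Return the resulting list with probability
$$
\frac{\sqrt N}{C_2}\,\frac{f(J)}{\nu(J)}\,g_J(V)\,e^{-\theta(s_0+dv_0-x)},
$$
and fail otherwise. Here $g_J(V)=0$ unless $0\le V\le J$.
\end{enumerate}
By \eqref{eq:env}, the last probability is at most $1/2$. The score is $s=s_0+dV>x$. Multiplying the probabilities of the three steps, we see that any given collection of multiplicities with $s>x$ is returned with its $\mP_\theta$-probability times
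$$
\frac{(1-q)\sqrt N}{C_2}\,e^{-\theta(s-x)}.
$$
In view of \eqref{eq:tilt}, this is a high draw with
$$
b=\frac{C_2Z}{(1-q)\sqrt N}\asymp\frac{e^{-z^2/2}}{z}\asymp p_1(x),
$$
where the last relation follows from Result~\ref{res:cramer}. The draw succeeds with probability $p_1(x)/b\le1/2$, so $b\ge2p_1(x)$. Also, $b\le1$ for large $n$.

Finally, we generate the tilted outcomes in the first step. Generate them from the untilted conditional law, as in the first paragraph. Keep each outcome $y$ with probability $e^{-\theta(1-y)}$, using one binomial for each entry of the list, and redraw the discarded outcomes in the same way. More than $m$ passes are needed with probability at most $N\theta^m$. Since $\theta=O(\sqrt{(\log n)/n})$, the number of passes has a geometric tail, uniformly in $n$. Given the earlier passes, the time of each pass has $L^2$ norm $O(\kappa_n)$. The total time therefore has $L^2$ norm $O(\kappa_n)$.
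\end{proof}

\end{document}
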